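# Trading Block Space for Foresight in Discounted Packet Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online scheduling of weighted packets with deadlines, where utility is discounted by a factor $\lambda$ per step. We ask how many packets per step an online algorithm must be allowed to send in order to earn, on every input, as much as the offline optimum that sends one. Without discounting, no finite number is known to suffice, and in fact none does.

For every $\lambda\in[\frac12,1)$, we determine the answer up to an additive constant: it is $\log_2\log_2\frac1{1-\lambda}+c$ with $-2<c<6$, for both deterministic and randomized algorithms. Weights and deadlines are unrestricted. Our bounds also cover the classic undiscounted problem. There, the best algorithm that sends $\mathcal B$ packets per step loses a $2^{-\Theta(2^{\mathcal B})}$ fraction of the unit-speed optimum. The best previous guarantee we know of is $2^{-\mathcal B}$.

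## 1 Introduction

In online packet scheduling, packets (or *transactions*) arrive over time, each with a fee and a deadline. At every step an allocator fills a block of limited size without knowing what will arrive next. Gafni and Yaish [5] introduced a financial version of the problem, in which a fee collected at step $t$ is multiplied by $\lambda^t$. They study blocks that hold one transaction, and show that for every $\lambda>0$ an online allocator must give up part of the optimal revenue.

An operator who cannot predict demand may still be able to buy capacity. In the undiscounted problem, extra capacity never fully compensates: Jeżabek [9] showed that no fixed block size lets an online allocator match an offline allocator with unit blocks.

Discounting changes this comparison. A larger block collects some fees earlier, and the interest on those fees can pay for an occasional mistake. This leads to our question:

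> *How large must an online allocator's blocks be for it to earn as much as an allocator that has unit blocks and knows the future?*

### 1.1 Our Contributions

Let $\mathcal B^*(\lambda)$ be the smallest sufficient block size, and let
$$\Lambda(\lambda)=\log_2\log_2\frac1{1-\lambda}.$$
We prove that for all $\lambda\in[\frac12,1)$, with or without randomization,
$$\Lambda(\lambda)-2\;<\;\mathcal B^*(\lambda)\;\le\;\lceil\Lambda(\lambda)\rceil+5 .$$

For example, with a block every 12 seconds and 5% annual interest, we have $1-\lambda\approx2\cdot10^{-8}$. Blocks of size 10 then suffice, whereas the greedy rule needs blocks of size about 10,000.

| Algorithm | Ratio with block size $\mathcal B$ at $\lambda=1$ | Block size needed for ratio 1 as $\lambda\to1$ |
|---|---|---|
| $Greedy$ (Proposition 1) | $1-\frac1{\mathcal B+1}$ | $(1+o(1))\sqrt{2/(1-\lambda)}$ |
| Jeżabek [9] | at least $1-2^{-\mathcal B}$ | not studied |
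| Dyadic Queues, $\mathcal B\ge5$ (Theorem 2) | at least $1-2^{-2^{\mathcal B-5}}$ | at most $\lceil\Lambda(\lambda)\rceil+5$ |
| Any algorithm (Theorems 1 and 3) | at most $1-2^{-2^{\mathcal B+2}}$ | more than $\Lambda(\lambda)-2$ |

*Table 1. All ratios are relative to the offline optimum with unit blocks. As in [5], ratios are at most 1, so an upper bound is an impossibility result.*

#### Model, Technique, and Results

We use the model of [5], and give the online allocator blocks of size $\mathcal B$.

Our main tool is the *band* of a transaction. This is the interval of fee thresholds at which its arrival increases the number of transactions that can be scheduled offline. Bands have two complementary properties:

- Transactions whose bands share a point fit in one unit-capacity schedule, so a single queue can serve all of them.
- If bands are pairwise disjoint, their total length is at most the highest of the corresponding fees, so allocating one transaction pays for the whole group.

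We arrange thresholds in a binary hierarchy. The first property applies within each node, and the second applies across nodes of equal height. Each height therefore costs one place in the block, and each additional height squares the range of fees that we can handle.

Our results are the following.

- *A deterministic algorithm.* For $\mathcal B\ge5$, Dyadic Queues has ratio at least $\min\{1,(1-2^{-2^{\mathcal B-5}})/\lambda\}$ for every $\lambda\in(0,1]$ (Theorem 2). It runs in polynomial time and knows neither $\lambda$ nor the horizon. It does use the history of arrivals.
- *A matching upper bound.* If $\lambda\ge1-2^{-2^{\mathcal B+2}}$, no algorithm with block size $\mathcal B$ has ratio above $1-2^{-2^{\mathcal B+2}}$. This holds even for randomized algorithms facing an oblivious adversary (Theorems 1 and 3).

#### A General Lesson

Our analysis uses the discount only in its final step. We first show that on every prefix of time the algorithm nearly keeps up with the optimum, even if all but one place in each block are credited a step late. Discounting turns this one-step lead into a gain that cancels the remaining error. The same conversion applies to any online problem in which such a prefix guarantee can be proved.

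### 1.2 Related Work

The undiscounted problem is due to Hajek [7] and Kesselman et al. [11]. With unit blocks, its optimal deterministic ratio is the inverse of the golden ratio, which is attained by the algorithm of Veselý et al. [14]. See [6] for a recent summary of known bounds. For the discounted problem, Gafni and Yaish [5] find the optimal deterministic ratio when $\lambda\lesssim0.77$, and give randomized bounds for all $\lambda$. Their definition of the competitive ratio includes a block size, but their results concern unit blocks.

Comparing an online algorithm to a slower optimum goes back to Kalyanasundaram and Pruhs [10]. The closest work to ours is that of Jeżabek [9]. For $\lambda=1$, he gives an algorithm with ratio $1-2^{-\mathcal B}$ in our convention, and proves that ratio 1 is unattainable for every $\mathcal B$. We improve his guarantee for all $\mathcal B\ge9$, and show that the optimal loss is doubly exponentially small. If deadlines are agreeable, block size 2 already gives ratio 1 in the undiscounted problem [8].

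A related literature studies preemptive jobs whose value densities differ by a factor of at most $\xi$. Lam and To [12] match the optimum with speed $O(\log\xi)$, by running earliest-deadline-first separately on geometric value classes. Chrobak et al. [2] show that speed $\Omega(\log\log\xi)$ is necessary. We also keep one earliest-deadline-first queue per geometric threshold. The new ingredient is the assignment of transactions to queues, which lets unboundedly many queues share one place in the block.

Our adversary follows the general approach of the impossibility results in [2,9], combining many deadline scales with rapidly growing values. Its particular deadlines are what make the bound accurate to an additive constant.

We borrow three further ideas. Decomposing a matroid optimum by weight thresholds is classical [4]. Storing an interval at the highest node that it contains is the rule used in interval trees [3]. Letting a new element pay for the elements it displaces is familiar from online selection with cancellations [1].

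## 2 Model

Time consists of steps $0,\dots,T$, where $T$ is unknown to the allocator. An adversary $\psi$ specifies $T$ and a finite set of transactions. Transaction $p$ arrives at step $r_p$, with a fee $\phi_p>0$ and a time to live (TTL) in $\{1,2,\dots\}\cup\{\infty\}$. Its *deadline* is $d_p=r_p+\mathrm{TTL}-1$. It can be allocated at most once, at a step in its *window* $[r_p,d_p]$. We order transactions by arrival, breaking ties arbitrarily.

An online algorithm with block size $\mathcal B$ sees the arrivals of a step, and then allocates at most $\mathcal B$ transactions. Its choice may depend on the entire history.

**Definition 1 (Utility).** Given $\lambda\in(0,1]$, let $a_t$ be the total fee that $ALG$ allocates at step $t$. Its utility is
$$u(ALG\mid\psi)=\mathbb E\Big[\sum_{t=0}^T\lambda^ta_t\Big].$$
We write $OPT(\psi)$ for the largest utility of an offline schedule that allocates at most **one** transaction per step.

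**Definition 2 (Competitive Ratio).** The competitive ratio of $ALG$ is
$$R_{ALG}=\inf_{\psi:\,OPT(\psi)>0}\frac{u(ALG\mid\psi)}{OPT(\psi)}.$$
We denote by $\mathcal B^*(\lambda)$ the least block size for which some deterministic algorithm has $R_{ALG}=1$. We define $\mathcal B^*_{\rm rand}(\lambda)$ in the same way for randomized algorithms.

An input with a single transaction shows that $R_{ALG}\le1$ for every block size.

**Definition 3 (Feasibility).** A set of transactions is *feasible* if its members can be assigned to distinct steps within their windows.

Feasibility always refers to the original windows, including steps that have already passed, and it ignores $T$. The feasible sets are the independent sets of a transversal matroid.

We use the following standard facts about matroids [13]. Suppose that we scan elements in any order, keeping each one that preserves independence. After each prefix of the scan, the kept elements form a maximum-size independent subset of that prefix. An element is kept exactly when it lies outside the span of its predecessors. Finally, span is monotone under inclusion.

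## 3 The Deterministic Case

We first bound what any algorithm can achieve, and then present ours. Lemmas 1 and 2 and Theorem 2 are proved in full in Appendix B.

**Theorem 1 (Deterministic Upper Bound).** *Let $\mathcal B\ge1$ and $\eta=2^{-2^{\mathcal B+2}}$. If $\lambda\in[1-\eta,1]$, then every deterministic algorithm with block size $\mathcal B$ has $R_{ALG}\le1-\eta$.*

The adversary uses $\mathcal B+1$ types of transactions. Type $j\in\{0,\dots,\mathcal B\}$ has TTL
$$n_j=2^{j+1}-j-1,$$
so the TTLs are $1,2,5,12,27,\dots$. Let $N=n_{\mathcal B}$.

For $\tau\ge0$, the adversary $\psi_\tau$ sends one transaction of each type at each of the steps $0,\dots,\tau$, and has horizon $\tau+N$. A transaction that arrives at step $r$ with deadline $d$ has fee $4^d\lambda^{-r}$. Against these adversaries, one missed deadline is enough to lose.

**Lemma 1.** *Let $\lambda\in[1-\eta,1]$, and let $ALG$ be a possibly randomized algorithm. Suppose that for some $\tau$, when facing $\psi_\tau$, the expected number of transactions with deadline $\tau$ that $ALG$ fails to allocate is at least $\frac89$. Then $R_{ALG}\le1-\eta$.*

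*Proof sketch.* The TTLs are chosen so that a single unit-block schedule contains, for every $j$, all type-$j$ transactions with deadline at least $\tau-j$. The remaining transactions are together worth at most $\frac49\cdot4^\tau$. This is less than the algorithm loses at deadline $\tau$. ∎

*Proof of Theorem 1.* Let $z_\tau$ be the number of transactions with deadline $\tau$ that $ALG$ fails to allocate against $\psi_\tau$. For $M\ge\tau$, the adversaries $\psi_\tau$ and $\psi_M$ agree through step $\tau$, so this number is the same against $\psi_M$.

The adversary $\psi_M$ sends at least $(\mathcal B+1)(M+2-N)$ transactions with deadline at most $M$. At most $\mathcal B(M+1)$ of them are allocated. Hence
$$\sum_{\tau=0}^Mz_\tau\;\ge\;M+1-(\mathcal B+1)(N-1).\tag{1}$$
For large $M$ the right side is positive. Some $z_\tau$ is then at least 1, and Lemma 1 applies. ∎

### 3.1 The Dyadic Queues Allocation Algorithm

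For a threshold $\theta>0$, scan the transactions of fee at least $\theta$ in arrival order, and keep each one that preserves feasibility. Call the resulting set $F_\theta$. It depends only on the input, and not on what the algorithm allocates.

**Lemma 2.** *Every transaction $p$ has a price $\pi_p\in[0,\phi_p]$ such that*
$$p\in F_\theta\iff\pi_p<\theta\le\phi_p .$$
*The price can be computed in polynomial time when $p$ arrives.*

We call $(\pi_p,\phi_p]$ the *band* of $p$, and its length $\phi_p-\pi_p$ the *margin* of $p$.

*Example 1.* Suppose that transactions with (TTL, fee) equal to $(1,3)$, $(2,8)$ and $(2,20)$ arrive at step 0, in this order. Their bands are $(0,3]$, $(0,8]$ and $(3,20]$. The margins sum to 28, which is the largest total fee of a feasible set.

A transaction is *thin* if $\pi_p\ge\phi_p/2$, and *thick* otherwise. The band of a thick transaction contains $2^i$ for at least one $i\in\mathbb Z$.

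Fix an integer $m\ge0$. The *height* of $i\in\mathbb Z$ is the largest $h\le m$ such that $2^h$ divides $i$.

**Definition 4 (The Dyadic Queues Algorithm, $DQ_m$).** The algorithm keeps a queue $Q_i$ for each $i\in\mathbb Z$, whose height is the height of $i$. When a thick transaction $p$ arrives, consider the integers $i$ with $2^i\in(\pi_p,\phi_p]$. Among those of maximum height, take the largest, and put $p$ in $Q_i$.

A transaction is *open* from its arrival until it is allocated, is discarded, or expires. Queues hold only open transactions. After the arrivals of each step, the algorithm does the following, skipping any pick for which there is no candidate.

1. Allocate the open transaction with the highest fee.
2. Allocate the two highest-fee thin transactions that are still open.
3. Let every nonempty queue *nominate* a member with the earliest deadline. For each $h<m$, allocate the highest-fee nominee from the queues of height $h$. Allocate the two highest-fee nominees from the queues of height $m$. Discard all other nominees.

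The algorithm has block size $m+5$. It only needs to store nonempty queues, so it runs in polynomial time.

**Theorem 2.** *Let $m\ge0$ and $\varepsilon=2^{-2^m}$. For every $\lambda\in(0,1]$,*
$$R_{DQ_m}\ge\min\Big\{1,\frac{1-\varepsilon}{\lambda}\Big\}.$$

*Proof sketch.* Every member of $Q_i$ belongs to the feasible set $F_{2^i}$, so no transaction expires while in a queue. Nominees of a common height $h<m$ have disjoint bands, so the allocated nominee covers all of their margins. At height $m$, the nominees after the first two have fees that decrease geometrically with ratio $\varepsilon$.

A thin transaction needs at most half of its fee to cover its own margin. The other halves of the two thin picks cover the thin transactions that expire.

Finally, the pick in part 1 keeps pace with the optimum for as long as a valuable transaction is still open. As a result, the revenue from parts 2 and 3 is needed only one step after it is collected, which gains a factor of $1/\lambda$. ∎

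## 4 The Randomized Case

The adversaries $\psi_\tau$ differ only in when they stop. The upper bound therefore extends to randomized algorithms, without requiring an adaptive adversary.

**Theorem 3 (Randomized Upper Bound).** *Let $\mathcal B\ge1$ and $\eta=2^{-2^{\mathcal B+2}}$. If $\lambda\in[1-\eta,1]$, then every randomized algorithm with block size $\mathcal B$ has $R_{ALG}\le1-\eta$ against an oblivious adversary.*

*Proof.* Inequality (1) holds for every outcome of the algorithm's randomness, and therefore in expectation. Choose $M$ with $M+1\ge9(\mathcal B+1)(N-1)$. Then $\mathbb E[z_\tau]\ge\frac89$ for some $\tau\le M$. This $\tau$ depends only on the algorithm, and Lemma 1 applies to it. ∎

We can now answer our question.

**Corollary 1.** *For every $\lambda\in[\frac12,1)$,*
$$\Lambda(\lambda)-2<\mathcal B^*_{\rm rand}(\lambda)\le\mathcal B^*(\lambda)\le\lceil\Lambda(\lambda)\rceil+5 .$$

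*Proof.* If $\mathcal B\le\Lambda(\lambda)-2$, then $1-\lambda\le2^{-2^{\mathcal B+2}}$, and Theorem 3 rules out ratio 1. For $m=\lceil\Lambda(\lambda)\rceil\ge0$, we have $2^{-2^m}\le1-\lambda$, and Theorem 2 gives ratio 1. ∎

Setting $\lambda=1$ in Theorems 2 and 3 gives the trade-off for the classic problem.

**Corollary 2.** *For $\lambda=1$ and $\mathcal B\ge5$, the best competitive ratio $R$ with block size $\mathcal B$, deterministic or randomized, satisfies*
$$2^{-2^{\mathcal B+2}}\le1-R\le2^{-2^{\mathcal B-5}} .$$

## 5 Discussion

#### Memorylessness

The algorithms of [5] look only at the pending transactions. In contrast, our prices depend on transactions that have already been allocated or have expired. We do not know whether a memoryless algorithm can reach ratio 1 with blocks of size $O(\Lambda(\lambda))$.

#### General Time-dependent Models

The interest rate does not have to be constant or known. We prove Theorem 2 for any nonnegative step weights $\gamma_t$ with $\gamma_{t+1}\le\lambda\gamma_t$. Thus a single run of $DQ_m$ matches the unit-block optimum under every discount curve that falls by at least a $2^{-2^m}$ fraction per step. Our argument does not cover discount rates that differ between transactions.

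#### The Additive Constant

Corollary 1 leaves at most eight possible values for $\mathcal B^*(\lambda)$, and we have not determined the exact one. The first open case is the largest $\lambda$ for which blocks of size 2 suffice. By Proposition 1 it is at least $(\sqrt5-1)/2$, and by Theorem 1 it is below 1.

## References

1. Babaioff, M., Hartline, J.D., Kleinberg, R.: Selling ad campaigns: online algorithms with cancellations. In: ACM EC (2009)
2. Chrobak, M., Epstein, L., Noga, J., Sgall, J., van Stee, R., Tichý, T., Vakhania, N.: Preemptive scheduling in overloaded systems. Journal of Computer and System Sciences 67(1), 183–197 (2003)
3. Edelsbrunner, H.: A new approach to rectangle intersections, Part I. International Journal of Computer Mathematics 13 (1983)
4. Edmonds, J.: Matroids and the greedy algorithm. Mathematical Programming 1, 127–136 (1971)
5. Gafni, Y., Yaish, A.: Online packet scheduling with time discounts. arXiv:2402.08549 (2024)
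6. Genalti, G., Azize, A., Perchet, V.: Online packet scheduling with deadlines and learning. arXiv:2606.00835 (2026)
7. Hajek, B.: On the competitiveness of on-line scheduling of unit-length packets with hard deadlines in slotted time. In: CISS, pp. 434–438 (2001)
8. Jeż, Ł., Li, F., Sethuraman, J., Stein, C.: Online scheduling of packets with agreeable deadlines. ACM Transactions on Algorithms 9(1) (2012)
9. Jeżabek, J.: Increasing machine speed in on-line scheduling of weighted unit-length jobs in slotted time. In: SOFSEM (2009). doi:10.1007/978-3-540-95891-8_31
10. Kalyanasundaram, B., Pruhs, K.: Speed is as powerful as clairvoyance. Journal of the ACM 47(4), 617–643 (2000)
11. Kesselman, A., Lotker, Z., Mansour, Y., Patt-Shamir, B., Schieber, B., Sviridenko, M.: Buffer overflow management in QoS switches. In: STOC, pp. 520–529 (2001)
12. Lam, T.W., To, K.K.: Performance guarantee for online deadline scheduling in the presence of overload. In: SODA (2001)
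13. Oxley, J.: Matroid Theory, 2nd edn. Oxford University Press (2011)
14. Veselý, P., Chrobak, M., Jeż, Ł., Sgall, J.: A $\phi$-competitive algorithm for scheduling packets with deadlines. In: SODA, pp. 123–142 (2019)

## A The Greedy Allocation With Larger Blocks

With block size $\mathcal B$, $Greedy$ allocates the $\mathcal B$ highest-fee available transactions at each step. The next result extends the ratio $\frac1{1+\lambda}$ that [5] proves for $\mathcal B=1$.

**Proposition 1.** *Let $\Sigma=\sum_{i=0}^{\mathcal B}\lambda^i$. Then $R_{Greedy}=\min\{1,\mathcal B/\Sigma\}$. No deterministic algorithm that ignores TTLs does better.*

*Proof.* We prove the two directions separately.

*Part I: upper bound.* Send $\mathcal B+1$ transactions of fee 1 at step 0. A deterministic algorithm that ignores TTLs leaves out at least one of them in that step. Give that one TTL 1, and give the others TTL $\mathcal B+1$. The algorithm earns at most $\mathcal B$, and the optimum earns $\Sigma$. If $Greedy$ breaks ties by TTL, lower the urgent fee by an arbitrarily small amount.

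*Part II: lower bound.* Fix $\theta>0$, and consider only transactions of fee at least $\theta$. Call a step *full* if $Greedy$ allocates $\mathcal B$ of them in that step.

Suppose that the optimum allocates such a transaction at step $t$. If $t$ is full, charge $\lambda^t$ to step $t$. Otherwise $Greedy$ has allocated this transaction at some step $t'\le t$, and we charge $\lambda^t$ to step $t'$.

A step $t$ in which $Greedy$ allocates $j<\mathcal B$ such transactions is charged at most $j\lambda^t$. A full step $t$ receives at most $\mathcal B+1$ charges, coming from distinct steps no earlier than $t$. They total at most $\lambda^t\Sigma$, while $Greedy$'s discounted count at that step is $\mathcal B\lambda^t$. Summing over steps and integrating over $\theta$ proves the bound. ∎

Thus $Greedy$ has ratio 1 exactly when $\sum_{i=0}^{\mathcal B}(1-\lambda^i)\ge1$. As $\lambda\to1$, the least such $\mathcal B$ is $(1+o(1))\sqrt{2/(1-\lambda)}$.

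## B Proofs

### Proof of Lemma 1

Let $K$ consist of the type-$j$ transactions of $\psi_\tau$ with deadline at least $\tau-j$, over all $j$. Define the *age* of $p$ to be $a=\tau-r_p$. A type-$j$ transaction has deadline $\tau-a+n_j-1$. It therefore belongs to $K$ exactly when $a\le2^{j+1}-2$.

*The set $K$ is feasible.* Schedule its type-$j$ members as follows.

- If $2^j-1\le a\le2^{j+1}-2$, use the arrival step $\tau-a$. These age ranges are disjoint for different $j$, and all these steps are at most $\tau$.
- If $0\le a\le2^j-2$, which requires $j\ge1$, use the deadline. Since $n_j-2^j+1=n_{j-1}$, this step lies in $[\tau+n_{j-1},\,\tau+n_j-1]$. These ranges are disjoint for different $j$, and they lie after $\tau$.

Within each range, different ages give different steps. Hence no step is used twice.

*The two utilities.* Allocating $p$ anywhere in its window yields a discounted value between $\lambda^{N-1}4^{d_p}$ and $4^{d_p}$. Let $V=\sum_{p\in K}4^{d_p}$. The schedule above gives $OPT(\psi_\tau)\ge\lambda^{N-1}V$.

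Summing geometric series, and using that the $n_j$ strictly increase, we get
$$V\le\sum_{j=0}^{\mathcal B}\frac{4^{\tau+n_j}}3\le\frac49\,4^{\tau+N},\qquad\quad\sum_{p\notin K}4^{d_p}\le\sum_{j=0}^{\mathcal B}\frac{4^{\tau-j}}3\le\frac49\,4^\tau .$$
By the hypothesis on missed transactions,
$$u(ALG\mid\psi_\tau)\le V+\frac49\,4^\tau-\frac89\,4^\tau\le(1-4^{-N})V .$$

Finally, $4^{-N}=4^{\mathcal B+1}\eta\ge N\eta$. Therefore
$$1-4^{-N}\le1-N\eta\le(1-\eta)^N\le(1-\eta)\lambda^{N-1},$$
and $u(ALG\mid\psi_\tau)\le(1-\eta)\,OPT(\psi_\tau)$. ∎

### Proof of Lemma 2

If $\theta>\phi_p$, then $p\notin F_\theta$ by definition. For $\theta\in(0,\phi_p]$, let $E(\theta)$ be the set of transactions that precede $p$ and have fee at least $\theta$. Then $p\notin F_\theta$ exactly when $p$ is in the span of $E(\theta)$.

The set $E(\theta)$ shrinks as $\theta$ grows, so the thresholds at which $p$ is spanned form an initial segment of $(0,\phi_p]$. The earlier fees cut $(0,\phi_p]$ into finitely many intervals of the form $(a,b]$, and $E(\theta)$ is constant on each. The initial segment is therefore $(0,\pi_p]$, where $\pi_p$ is $0$, $\phi_p$, or an earlier fee.

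To find $\pi_p$, test the right endpoint of each interval. Each test compares the sizes of two maximum matchings between known transactions and steps. With $n$ known transactions, it is enough to consider the first $n$ steps of each window, so this takes polynomial time. ∎

### Proof of Theorem 2

Fix an adversary and the run of $DQ_m$ against it. For each step $t$, define:

- $g_t$: the fee allocated in part 1, or 0 if there is none;
- $s_t$: the total fee allocated in parts 2 and 3;
- $y_t$: the smaller of the two fees allocated in part 2, or 0 if part 2 allocates fewer than two transactions;
- $C_t$: the transactions allocated in part 2, together with all nominees of part 3, whether allocated or discarded.

The theorem follows from three lemmas.

**Lemma 3.** *No thick transaction expires while open.*

*Proof.* By Lemma 2, every transaction that ever enters $Q_i$ belongs to the feasible set $F_{2^i}$. Suppose that $p$ is still in $Q_i$ at the end of step $d=d_p$. At step $d$, the queue then nominated another transaction with deadline at most $d$.

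Let $a$ be the smallest step such that at every step of $[a,d]$, the queue nominated a transaction with deadline at most $d$. If $a>0$, then in part 3 of step $a-1$ the queue held no transaction with deadline at most $d$. So these $d-a+1$ nominees, as well as $p$, arrived at step $a$ or later. The same is trivially true if $a=0$.

We have found $d-a+2$ members of $F_{2^i}$ whose windows lie in $[a,d]$. This contradicts feasibility. ∎

**Lemma 4.** *At every step $t$,*
$$y_t+\sum_{p\in C_t}(\phi_p-\pi_p)\le\frac{s_t}{1-\varepsilon}.$$

*Proof.* We bound the contributions of the thin picks and of each height separately.

*Thin picks.* Their margins sum to at most half of their total fee. The value $y_t$ is also at most half of their total fee.

*Height $h<m$.* Let $p$ be the nominee of a queue $Q_i$ of height $h$. The integers $i-2^h$ and $i+2^h$ have height greater than $h$. By the choice of $i$, the band of $p$ contains $2^i$, but contains neither $2^{i-2^h}$ nor $2^{i+2^h}$. Hence
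$$(\pi_p,\phi_p]\subseteq\big(2^{\,i-2^h},\,2^{\,i+2^h}\big).$$
Distinct integers of height $h$ differ by at least $2^{h+1}$. So the nominees of height $h$ have pairwise disjoint bands. All these bands lie in $(0,\phi]$, where $\phi$ is the fee of the allocated nominee. Their margins therefore sum to at most $\phi$.

*Height $m$.* Let the nominating queues be $Q_{i_1},Q_{i_2},\dots$ with $i_1>i_2>\cdots$, and let $f_1,f_2,\dots$ be their nominees' fees. A transaction joins the largest eligible index of height $m$, so
$$2^{i_k}\le f_k<2^{\,i_k+2^m}.$$
The indices are distinct multiples of $2^m$. It follows that $f_1>f_2>\cdots$, and that $f_k<\varepsilon^{k-2}f_1$ for $k\ge3$. The discarded nominees thus have total fee at most $\frac{\varepsilon}{1-\varepsilon}f_1$. A margin never exceeds the fee, so the margins at this height sum to at most $\frac1{1-\varepsilon}$ times the fees allocated at this height.

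Adding these bounds proves the lemma. ∎

**Lemma 5.** *Consider any unit-block schedule, and let $o_t$ be the fee it allocates at step $t$, or 0 if it is idle. For every $\tau\le T$,*
$$\sum_{t\le\tau}o_t\;\le\;\sum_{t\le\tau}g_t+\frac1{1-\varepsilon}\sum_{t<\tau}s_t .$$

*Proof.* Fix $\theta>0$. Let $t_0$ be the last step in $[0,\tau]$ with $g_{t_0}<\theta$, or $t_0=-1$ if there is no such step. Let $F$ be the set of members of $F_\theta$ that arrive by step $t_0$.

The transactions of fee at least $\theta$ that the schedule allocates by step $t_0$ form a feasible set. Among the transactions of fee at least $\theta$ that arrive by then, $F$ is a feasible set of maximum size. Also, $g_t\ge\theta$ for all $t\in(t_0,\tau]$. Hence
$$\#\{t\le\tau:o_t\ge\theta\}\le|F|+\#\{t\in(t_0,\tau]:g_t\ge\theta\}.\tag{2}$$

We next bound $|F|$. If $t_0=-1$, then $F$ is empty. Otherwise, no transaction of fee at least $\theta$ is open after the arrivals of step $t_0$. So every $p\in F$ stopped being open at some step $t<t_0$. By Lemma 3, this happened in one of three ways.

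1. *$p$ was allocated in part 1.* There are at most $\#\{t<t_0:g_t\ge\theta\}$ such transactions.
2. *$p$ belongs to $C_t$.* Since $p\in F_\theta$, its band contains $\theta$.
3. *$p$ is thin and expired.* At every step of its window, part 2 passed over $p$, so that step $t$ has $y_t\ge\phi_p\ge\theta$. The transactions of this kind form a feasible set, so they can be assigned to distinct steps of their windows. Their number is therefore at most $\#\{t<t_0:y_t\ge\theta\}$.

Substituting into (2), and using $t_0\le\tau$, gives
$$\#\{t\le\tau:o_t\ge\theta\}\le\#\{t\le\tau:g_t\ge\theta\}+\sum_{t<\tau}\Big(\mathbf 1[y_t\ge\theta]+\#\{p\in C_t:\pi_p<\theta\le\phi_p\}\Big).$$
Integrating over $\theta\in(0,\infty)$, we obtain
$$\sum_{t\le\tau}o_t\le\sum_{t\le\tau}g_t+\sum_{t<\tau}\Big(y_t+\sum_{p\in C_t}(\phi_p-\pi_p)\Big).$$
Lemma 4 completes the proof. ∎

To conclude, let $\gamma_0,\dots,\gamma_T\ge0$ satisfy $\gamma_{t+1}\le\lambda\gamma_t$, and set $\gamma_{T+1}=0$. Multiply the inequality of Lemma 5 by $\gamma_\tau-\gamma_{\tau+1}\ge0$, and sum over $\tau=0,\dots,T$. This yields
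$$\sum_{t=0}^T\gamma_to_t\;\le\;\sum_{t=0}^T\gamma_tg_t+\frac1{1-\varepsilon}\sum_{t=0}^T\gamma_{t+1}s_t\;\le\;\max\Big\{1,\frac{\lambda}{1-\varepsilon}\Big\}\sum_{t=0}^T\gamma_t(g_t+s_t).$$

Now take $\gamma_t=\lambda^t$, and let the unit-block schedule be optimal. The left side equals $OPT(\psi)$, and the last sum equals $u(DQ_m\mid\psi)$. This proves Theorem 2. ∎
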